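# A sharp threshold for hierarchical clustering selection in de-duplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Records are often de-duplicated by building a hierarchical clustering and pruning it. Given $s$ hierarchies on $n$ records, we ask how many same-cluster queries are needed to select one whose best pruning has nearly minimal correlation loss. The VC-dimension approach of restricted correlation clustering [1], [2] does not answer this, because the prunings of a single tree can have VC-dimension $n/2$. We determine the answer under the informative-metric assumption of those works. It is independent of $n$ and has a sharp threshold. Up to an additive error, $\Theta(\log s)$ queries are necessary and sufficient to come within a factor $\sqrt2$ of the best hierarchy, while every smaller factor takes $\Theta(s)$ queries. We identify the threshold for every weighting of the two kinds of error. We also show that the loss of the best pruning of a tree can be estimated with $\tilde O(1/\epsilon^2)$ queries, although writing down a good pruning takes $\Omega(n)$.**

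***Index Terms*—De-duplication, hierarchical clustering, same-cluster queries, correlation clustering, query complexity**

## I. Introduction

De-duplication groups the records of a database by the entity that they describe. A common method is to run a linkage algorithm and prune the resulting tree. Every choice of similarity function and linkage rule gives a different tree. The practitioner has to choose among these trees with the help of a human expert, who can inspect only a few pairs of records.

Kushagra, Saxena, Ilyas and Ben-David [1], building on [2], model this as restricted correlation clustering (RCC). They use the similarity function to sample duplicate pairs, and return the member of a class $\mathcal F$ that does best on a labelled sample. The number of queries is proportional to the VC-dimension of $\mathcal F$. Their motivating example is the class of prunings of $s$ trees, for which they quote a VC-dimension of $o(\log s)$.

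That bound cannot hold for all prunings. If a tree has $n/2$ pairs of sibling leaves, then a pruning can merge any subset of these pairs. So the question behind RCC is open in its main application: *can a few queries tell us which hierarchy contains the best de-duplication?*

We show that they can, and that the cost depends sharply on how close to the best we wish to be. The table gives our results for the unweighted correlation loss, with a small fixed additive error and a metric of fixed quality.

| Task | Queries |
|---|---|
| Select a hierarchy within a factor $c\ge\sqrt2$ | $\Theta(\log s)$ |
| Select a hierarchy within a factor $1\le c<\sqrt2$ | $\Theta(s)$ |
| The same for $s=2$, from independent labelled pairs | $\Omega(\sqrt n)$ |
| Find one record's cluster in a near-optimal pruning | $O(1)$ |
| Output a whole near-optimal pruning | $\Omega(n)$ |

The threshold arises as follows. Suppose that we score a tree separately for each entity, pretending that no other entity has duplicates. One sample of entities estimates this score for all trees at once. We prove that the score lies between the loss of the best pruning and $\sqrt2$ times that loss. To do better, an algorithm must learn how different entities interact inside a node. Which entities share a node depends on the tree, and we prove that this work cannot be shared between trees.

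### A. Related Work

Correlation clustering is due to [3] and same-cluster queries to [4]. Our model, and the sampler for positive pairs, come from [1], [2].

Vitale, Rajagopalan and Gentile [5] learn a pruning of one tree from pair queries. Their upper bounds involve the logarithm of the number of prunings, which can be $\Theta(n)$. Their lower bound in terms of sibling leaves is the model for our Proposition 7. Zhu et al. [6] prune several trees with shared queries. Both works aim to output a clustering, whereas we select a tree without learning its pruning.

Blum and Hu [7] and Kong and Valiant [8] showed that the best error in some classes can be estimated with fewer labels than learning requires. The closest idea is in [7], which estimates a sum of independent subproblems by sampling a few of them. In a hierarchy the subproblems are nested to unbounded depth. Our procedure for one record's cluster is a local computation algorithm in the sense of [9].

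Binette et al. [10] evaluate flat clusterings from a sample of entities. Scoring a tree one true cluster at a time goes back at least to the F-measure of Larsen and Aone [11]. We know of no earlier tight comparison between such a score and the best pruning. Optimal approximation factors for selection are known in density estimation [12]. We use multilevel Monte Carlo [13] and median elimination [14] as tools.

## II. Preliminaries

Let $X$ be a set of $n$ records with an unknown target clustering $C^*$, whose clusters we call *entities*. An unordered pair of distinct records is *positive* if it lies inside an entity. The set $P$ of positive pairs is assumed to be nonempty. For $v\subseteq X$, let $N(v)=\binom{|v|}{2}$ and let $p(v)$ be the number of positive pairs inside $v$. Logarithms have base 2, and $\epsilon,\delta\in(0,1/2)$.

**Definition 1** (Same-cluster oracle [4])**.** *A query names a pair of records, and the oracle reports whether the pair is positive.*

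**Definition 2** (Relative correlation loss)**.** *Fix a weight $w>0$. The cost of a clustering $C$ is the number of positive pairs that it separates, plus $w$ times the number of negative pairs that it merges. Its loss is $L(C)=\mathrm{cost}(C)/|P|$.*

The unweighted case is $w=1$. Leaving all records unmerged has loss 1. The normalized loss of [1] with parameter $\mu$ equals $\mu L$ for the corresponding weight. Throughout, $w$ is fixed and hidden constants may depend on it.

**Definition 3** (Informative candidate set)**.** *A known set $K$ of pairs is $(\alpha,\beta)$-informative if $|K\cap P|\ge(1-\alpha)|P|$ and $|K\cap P|\ge\beta|K|$.*

For $K=\{\{x,y\}:d(x,y)\le\lambda\}$ this is the informative metric of [1], [2]. One can also take the close pairs that survive hashing, as in [1]. A *seed* is a uniformly random element of $K\cap P$. Rejection sampling from $K$ produces a seed with at most $1/\beta$ expected queries.

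**Definition 4** (Hierarchy)**.** *A hierarchy $T$ is a rooted tree with leaf set $X$, in which every internal node has at least two children. A node is identified with its set of leaves. A pruning is a partition of $X$ into nodes, and $\mathrm{opt}(T)$ is the least loss of a pruning.*

Put $\kappa=w/(1+w)$, and define the *gain* of a node as $g(v)=p(v)-\kappa N(v)$. Let $G(v)$ be the largest total gain of a family of disjoint nodes inside $v$. Singletons have gain zero, so

$$G(v)=\max\Big\{g(v),\sum_{v'\text{ child of }v}G(v')\Big\},\qquad \mathrm{opt}(T)=1-(1+w)\frac{G(X)}{|P|}.\tag{1}$$

## III. Hierarchy Selection

**Definition 5** ($(c,\epsilon)$-selection)**.** *Given hierarchies $T_1,\dots,T_s$, an informative set $K$ and the oracle, output with probability at least $2/3$ an index $i$ such that*

$$\mathrm{opt}(T_i)\le c\cdot\min_j\mathrm{opt}(T_j)+\epsilon .$$

The critical factor is

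$$c(w)=\sup_{x}\ \frac{\sum_j\min\{x_j^2,\ w(1-x_j^2)\}}{w\,\big(1-\sum_jx_j^2\big)},\tag{2}$$

where $x$ ranges over finite probability vectors with at least two positive entries. Appendix A shows that $1<c(w)\le2+1/w$, and that

$$c(w)=\tfrac12\Big((1+1/w)^{3/2}+1-1/w\Big)\quad\text{for }w\ge\tfrac13 .$$

In particular, $c(1)=\sqrt2$.

**Theorem 6** (Main theorem)**.** *Fix $w>0$, $\beta\in(0,1)$, $c\ge1$ and a sufficiently small $\epsilon>0$. Over all datasets with a $(0,\beta)$-informative candidate set, the query complexity of $(c,\epsilon)$-selection is*

$$\Theta(\log s)\ \text{ if }c\ge c(w),\qquad\qquad\Theta(s)\ \text{ if }c<c(w).$$

*For $\alpha>0$, the upper bounds hold with additive error $\epsilon+O(\alpha)$.*

This follows from Theorems 13, 14 and 16, which also give the dependence on $\epsilon$ and $\beta$.

### A. Relation to practical applications

The logarithmic regime allows very large families of algorithms. For example, linear interpolation between single and complete linkage produces only polynomially many distinct trees on a dataset [15]. So $O(\log n)$ queries tune this family to within a factor $\sqrt2$. The queries do not depend on the trees, and can be collected as a benchmark before the trees are built.

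Selecting a hierarchy must be distinguished from outputting its best pruning.

**Proposition 7.** *There is a binary hierarchy $T$ whose prunings have VC-dimension at least $n/2$. Finding a pruning of $T$ with loss below $\min(1,w)/3$ takes $\Omega(n)$ queries, even if $\mathrm{opt}(T)=0$ and $K$ is $(0,1/3)$-informative.*

*Proof.* Let $T$ have $n/2$ pairs of sibling leaves, and let $K$ consist of these pairs. The prunings shatter $K$. Make each pair of $K$ an entity independently with probability $1/2$, and leave all other records as singletons. Then $\mathrm{opt}(T)=0$, and $|P|=(1+o(1))n/4$ with high probability. After $n/4$ queries, at least $n/4$ pairs of $K$ are unqueried. With high probability the output is wrong on a fraction $1/2-o(1)$ of them. □

The approach of [1] remains valid in two cases. The horizontal cuts of $s$ trees induce at most $s(d+1)$ labellings of any $d$ pairs, so they have VC-dimension $O(\log s)$. Also, if $\mu$ is constant and duplicates are rare, then merging every node of size at most $\zeta n$ adds only $O(\zeta)$ to the normalized loss. The remaining prunings of a tree have VC-dimension at most $1/\zeta$ (see the proof of Theorem 15). That loss, however, hardly penalizes low precision.

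### B. Solution strategy

We express a quantity of interest as the mean of a bounded *score* of a random seed. We then show that about $m$ further queries estimate the score of a seed to within about $1/\sqrt m$. Our first score loses a factor $c(w)$, but its queries serve all trees at once. The second loses no factor, but needs separate queries for each tree.

## IV. Sampling for Hierarchy Selection

### A. Scoring one entity at a time

Fix a hierarchy $T$. For $B\subseteq X$ define

$$G_B=\max_{\mathcal A}\sum_{v\in\mathcal A}\big(N(B\cap v)-\kappa N(v)\big),\tag{3}$$

where $\mathcal A$ ranges over families of disjoint nodes. This is the value that $G(X)$ would have if $B$ were the only entity with duplicates. Note that $0\le G_B\le N(B)$. The *solo loss* of $T$ is

$$\mathrm{solo}(T)=1-\frac{1+w}{|P|}\sum_{B\in C^*}G_B .$$

**Theorem 8.** *For every hierarchy and every target, $\mathrm{opt}(T)\le\mathrm{solo}(T)\le c(w)\,\mathrm{opt}(T)$.*

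*Proof.* For each entity $B$, let $\mathcal A_B$ attain (3). Let $v$ be a maximal node of $\bigcup_B\mathcal A_B$, say $v\in\mathcal A_B$. No other member of $\mathcal A_B$ lies inside $v$. For $B'\ne B$, the members of $\mathcal A_{B'}$ inside $v$ contribute at most $N(B'\cap v)$ to $G_{B'}$. Hence all contributions from inside $v$ total at most

$$\sum_{B'\in C^*}N(B'\cap v)-\kappa N(v)=g(v).$$

The maximal nodes are disjoint, so $\sum_BG_B\le G(X)$. This is the first inequality.

Now let $C$ be an optimal pruning, and let $F$ be the number of positive pairs that it separates. Below, $v$ ranges over the clusters of $C$ with $|v|\ge2$. Put $y_{B,v}=N(B\cap v)/N(v)$. Using in (3) those $v$ whose term is positive, we get

$$|P|\,\mathrm{solo}(T)\le F+\sum_vN(v)\sum_B\min\{y_{B,v},\,w(1-y_{B,v})\}.$$

On the other hand,

$$|P|\,\mathrm{opt}(T)=F+\sum_vN(v)\,w\Big(1-\sum_By_{B,v}\Big).$$

Let $f(y)=\min\{y,w(1-y)\}+c(w)\,wy$. It suffices to show that $\sum_Bf(y_{B,v})\le c(w)\,w$ for each $v$.

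The function $f$ is nondecreasing because $c(w)\ge1$. Also $y_{B,v}\le x_B^2$, where $x_B=|B\cap v|/|v|$. Therefore

$$\sum_Bf(y_{B,v})\le\sum_Bf(x_B^2)\le c(w)\,w.$$

The last step is (2), or the identity $f(1)=c(w)\,w$ if $v$ meets only one entity. □

To estimate the solo loss, let $\Gamma(x)$ be the set of $K$-neighbours of a record $x$. Let $B_x$ consist of $x$ and its duplicates in $\Gamma(x)$. For a uniformly random endpoint $x$ of a seed, define the score

$$\varphi_T(x)=G_{B_x}/N(B_x)\in[0,1].$$

The set $B_x$ may be large, so we only sample from it.

> **Algorithm 1: Estimating $\varphi_T(x)$**
>
> **Input:** A record $x$ with $|B_x|\ge2$ and an integer $m$.
>
> 1. Draw $y\in\Gamma(x)$ uniformly with replacement and query $\{x,y\}$, until $m$ answers are positive. Let $\tau$ be the number of draws.
> 2. For each node $v$, let $m_v$ count the positive draws in $v$. Set $\hat b(v)=\mathbf 1[x\in v]+m_v|\Gamma(x)|/\tau$ and $\hat N(v)=\hat b(v)(\hat b(v)-1)/2$.
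> 3. Compute $\hat G$ from (3), with $\hat N(v)$ in place of $N(B\cap v)$.
> 4. Output $\hat G/\hat N(X)$, clipped to $[0,1]$.

Only step 1 makes queries, and it does not depend on $T$.

**Lemma 9.** *We have $\big|\mathbf E\varphi_T-\sum_BG_B/|P|\big|\le3\alpha$. Algorithm 1 estimates $\varphi_T(x)$ with mean squared error $O(1/m)$. Averaged over $x$, it makes at most $m/\beta$ expected queries.*

The proofs of Lemmas 9, 11 and 12 are in Appendix B.

### B. Scoring the best pruning

We cut the tree into pieces according to node size. The root is a *head*. If $u$ is a head with $|u|\ge2$, its *spine* consists of the nodes $v\subseteq u$ with $|v|>|u|/2$. These nodes form a path starting at $u$, and each has $N(v)\ge N(u)/4$.

The children of spine nodes that are not on the spine are the *subheads* of $u$. They partition $u$, and we declare them heads in turn. The heads $j$ generations below $u$ are disjoint and have size at most $2^{-j}|u|$. Hence

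$$\sum_{h\ j\text{ generations below }u}N(h)\le2^{-j}N(u).\tag{4}$$

For a head $u$ with $|u|\ge2$, let

$$\sigma(u)=G(u)-\sum_{h\text{ subhead of }u}G(h)\ \ge0 .$$

These increments telescope to $G(X)$. We distribute each of them over nearby positive pairs.

Let $r=\lceil\log(8/\kappa)\rceil$. For a pair $e$, let $H(e)$ be the $r$ smallest heads containing it, or all such heads if there are fewer. Let $\bar p(u)$ count the positive pairs $e$ with $u\in H(e)$. Define

$$\psi_T(e)=\sum_{u\in H(e)}\frac{\sigma(u)}{\max\{\bar p(u),\ \kappa N(u)/8\}}.\tag{5}$$

**Lemma 10.** *Each term of (5) lies in $[0,2]$, and $\sum_{e\in P}\psi_T(e)=G(X)$. Consequently, a seed satisfies $\big|\mathbf E\psi_T-G(X)/|P|\big|\le2r\alpha$.*

*Proof.* Suppose that $\sigma(u)>0$. Then some spine node has positive gain, so $p(u)>\kappa N(u)/4$. By (4),

$$\bar p(u)\ge p(u)-\kappa N(u)/8\ge p(u)/2\ge\kappa N(u)/8 .$$

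Thus the denominator in (5) is $\bar p(u)$, and $\sigma(u)\le p(u)\le2\bar p(u)$. Summing over $e\in P$ recovers each $\sigma(u)$ exactly once. Finally, a seed is within total variation distance $\alpha$ of a uniform element of $P$. □

> **Algorithm 2: Estimating $\psi_T(e)$**
>
> **Input:** A pair $e$ and an integer $m$.
>
> 1. For each $u\in H(e)$:
>    - Query a $\mathrm{Poisson}(m)$ number of independent uniform pairs inside $u$.
>    - Treat each positive answer as a positive pair of weight $N(u)/m$, and compute $\sigma(u)$ and $\bar p(u)$ from these weights.
>    - Evaluate the term of $u$ in (5) and clip it to $[0,2]$.
> 2. Output the sum of the terms.

The algorithm optimizes over exponentially many prunings on a small sample. The next lemma shows that this barely distorts the optimal *value*.

**Lemma 11.** *Algorithm 2 makes at most $rm$ expected queries, and estimates $\psi_T(e)$ with mean squared error $O(\log^2(2m)/m)$.*

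### C. Averaging the scores

Estimating $1/\epsilon^2$ scores, each to accuracy $\epsilon$, would cost about $1/\epsilon^4$ queries. The multilevel method [13] avoids this.

**Lemma 12.** *Let $A,R,t$ be constants, and let $\phi(\xi)\in[0,R]$ be a function of a random input $\xi$. Suppose that $\mathrm{Est}(\xi,m)\in[0,R]$ estimates $\phi(\xi)$ with mean squared error at most $A\log^t(2m)/m$. Then $\mathbf E\phi$ can be estimated to within $\epsilon$, with probability $1-\delta$, by a fixed schedule of calls whose parameters $m$ sum to*

$$O\big(\epsilon^{-2}\log^{t+2}(1/\epsilon)\log(1/\delta)\big).$$

*The number of inputs drawn satisfies the same bound.*

## V. Query Complexity of Hierarchy Selection

In this section $K$ is $(\alpha,\beta)$-informative. Bounds on expected queries give the worst-case bounds of Theorem 6 by Markov's inequality.

**Theorem 13.** *With*

$$O\Big(\frac{\log^2(1/\epsilon)\,\log(s/\delta)}{\beta\epsilon^2}\Big)$$

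*expected queries, chosen without looking at the hierarchies, one can find with probability $1-\delta$ an index $i$ such that*

$$\mathrm{opt}(T_i)\le c(w)\min_j\mathrm{opt}(T_j)+6(1+w)\alpha+\epsilon .$$

*Proof.* Apply Lemma 12 to Algorithm 1 with $t=0$, accuracy $\epsilon/(2+2w)$ and failure probability $\delta/s$. Use the same seeds and queries for all trees. By Lemma 9 and a union bound, we learn every $\mathrm{solo}(T_j)$ to within $3(1+w)\alpha+\epsilon/2$. Output the index with the least estimate and apply Theorem 8. □

**Theorem 14.** *With*

$$O\Big(\frac{\log^4(1/\epsilon)\,\log(1/\delta)}{\beta\epsilon^2}\Big)$$

*expected queries, one can estimate $\mathrm{opt}(T)$ to within $\epsilon+O(\alpha)$ with probability $1-\delta$. With $O(s)$ times as many, one can find with probability $1-\delta$ an index $i$ such that*

$$\mathrm{opt}(T_i)\le\min_j\mathrm{opt}(T_j)+O(\alpha)+\epsilon .$$

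*Proof.* Let $V(T)=1-(1+w)\mathbf E\psi_T$. By (1) and Lemma 10, $|V(T)-\mathrm{opt}(T)|=O(\alpha)$. Lemmas 11 and 12 with $t=2$ estimate $V(T)$ at the stated cost.

For selection we use median elimination [14]. In round $j=1,2,\dots$, estimate $V$ for every surviving tree with accuracy $\epsilon_j=0.9^j\epsilon/18$ and failure probability $\delta_j=2^{-j}\delta/3$. Keep the better half, rounded up. Stop when one tree remains.

By Markov's inequality, with probability at least $1-3\delta_j$ the best survivor is estimated accurately and fewer than half of the estimates are inaccurate. In that case some kept tree is estimated accurately. So the least value of $V$ among the survivors rises by at most $2\epsilon_j$.

These increases sum to at most $\epsilon$, and the failure probabilities to at most $\delta$. Round $j$ has $O(s2^{-j})$ survivors. The query bound follows because $\sum_jj^5(2\cdot0.81)^{-j}$ converges. □

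Given its seed, each call to Algorithm 1 or 2 needs a constant number of passes over each tree. Algorithm 1 also needs $\Gamma(x)$, which one scan of $X$ provides. So, apart from generating seeds, the expected running time is linear in $n$ when the other parameters are fixed.

Once a hierarchy is selected, its pruning can be revealed on demand.

**Theorem 15.** *For every hierarchy $T$ there is a random pruning $\hat C$ with $\mathbf EL(\hat C)\le\mathrm{opt}(T)+(1+w)\alpha+\epsilon$, such that the cluster of any given record can be found with $O((\beta\epsilon)^{-3})$ queries.*

*Proof.* Let $g'$ be the gain computed with $K\cap P$ in place of $P$. This lowers the total gain of any pruning by an amount in $[0,\alpha|P|]$.

Let $\mathcal U$ consist of the maximal nodes $u$ that contain at least $\kappa N(u)$ pairs of $K$. Singletons satisfy this condition, so $\mathcal U$ partitions $X$. Moreover,

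$$\sum_{u\in\mathcal U}N(u)\le|K|/\kappa\le|P|/(\kappa\beta).$$

A node that is not inside a member of $\mathcal U$ has $g'<0$. Hence we may optimize $g'$ in each $u\in\mathcal U$ separately.

Call a pruning of $u$ *coarse* if it splits no node of size at most $\zeta|u|$. Any pruning can be made coarse by merging the maximal such nodes that it splits. This loses at most $\zeta N(u)$ of gain.

Consider a set of pairs shattered by the coarse prunings. Their lowest common ancestors have size above $\zeta|u|$. These nodes are also disjoint, because merging a node merges all its descendants. So the VC-dimension is at most $1/\zeta$.

In each non-singleton $u$, sample $\lceil\zeta^{-3}\rceil$ uniform pairs and choose the coarse pruning with the best empirical $g'$. Apply Theorem 20 to the indicators of merged pairs, and to their products with the indicator of $K\cap P$. The expected shortfall in gain is $O(\zeta N(u))$. Summing over $u$ and taking $\zeta=\Theta(\beta\epsilon)$ bounds the loss.

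To find the cluster of $x$, we need only the sample of the member of $\mathcal U$ that contains $x$. Samples are stored, so the answers are consistent. □

## VI. Lower Bounds

**Theorem 16.** *Fix $w>0$, $\beta\in(0,1)$ and $c\ge1$. There is $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and $s\ge2$, even for binary hierarchies and $(0,\beta)$-informative sets.*

*(a) $(c,\epsilon)$-selection takes $\Omega(\log s)$ queries.*

*(b) If $c<c(w)$, it takes $\Omega(s)$ queries. If $c=1$, it takes $\Omega(s/\epsilon^2)$. Both bounds hold already for $n=O(s^4/\epsilon^4)$.*

*(c) If $c<c(w)$ and $s=2$, an algorithm whose only access to $C^*$ is through independent uniform positive pairs and negative pairs needs $\Omega(\sqrt n)$ of them.*

Three observations apply to all the constructions.

- Every set $K$ is the threshold set of a metric with distances 1 and 2.
- We can add *padding pairs*: known entities of size two that belong to $K$ and are nodes of every tree. They cost nothing, and $O(|K|)$ of them raise the precision to $\beta$.
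- Each tree will consist of gadgets and padding pairs, joined by an arbitrary binary tree. No positive pair runs between these parts. So the optimal cost is the sum of the optimal costs of the gadgets.

*Proof of (a).* Take $s$ binary strings of length $M=O(\log s)$ at pairwise distance at least $M/4$. Use $M$ gadgets of four records. In each gadget, fix two perfect matchings and put both in $K$. A string chooses one matching in each gadget. The hierarchy $T_i$ has the pairs chosen by string $i$ as nodes.

If the entities are the pairs chosen by string $i$, then $\mathrm{opt}(T_i)=0$. Every other tree has cost at least $\min(2,4w)M/4$, and so has loss $\Omega(1)$. The algorithm must therefore identify $i$ from binary answers. This takes at least $\log(2s/3)$ queries. □

### A. The construction

Assume now that $c<c(w)$. Choose a rational vector $(x_1,\dots,x_k)$ with positive entries whose ratio in (2) exceeds $c$.

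A *group of type $j$* is a set of $x_jm$ records. It is either *active*, and forms one entity, or inactive, and consists of singletons. A *gadget* consists of one group of each type. We order its $m$ records periodically, so that the first $t$ include $x_jt+O(1)$ records of type $j$. The internal nodes of the gadget are the prefixes of this order.

Suppose that only group $j$ is active. Merging the prefix of length $t$ costs

$$\tfrac12x_j^2(m^2-t^2)+\tfrac12w(1-x_j^2)t^2+O(m)\ \ge\ \tfrac12m^2\min\{x_j^2,w(1-x_j^2)\}-O(m).$$

If all groups are active, merging the whole gadget costs $\frac12m^2w(1-\sum_jx_j^2)$.

Let $e_{\rm ind}$ be the expected optimal cost of a gadget whose groups are active independently with probability $\eta\le1/2$. Let $e_{\rm tied}$ be the expected optimal cost when the groups are *tied*: all are active with probability $\eta$, and otherwise none is. Then

$$e_{\rm ind}\ge\eta(1-\eta)^{k-1}\Big(\tfrac12m^2\sum_j\min\{x_j^2,w(1-x_j^2)\}-O(m)\Big),$$

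$$e_{\rm tied}\le\tfrac12\eta\, m^2w\Big(1-\sum_jx_j^2\Big).$$

Fix $m$ large and $\eta$ small so that $e_{\rm ind}>c\,e_{\rm tied}$. Write $e_\rho=\rho\, e_{\rm tied}+(1-\rho)e_{\rm ind}$, and fix $\rho_0<1$ with $e_{\rm ind}>c\,e_{\rho_0}$. From now on, $k,m,\eta$ and $\rho_0$ are constants.

Take $M$ groups of each type. The set $K$ consists of all pairs inside groups, together with enough padding to make it $(0,\beta)$-informative whichever groups are active. Then $|P|\le|K|\le DM$ for a constant $D$.

The hierarchy $T_i$ arranges the groups into $M$ gadgets, called *$i$-gadgets*. We choose these arrangements to overlap very little.

**Lemma 17.** *If $M\ge40ks^2q_0^2$, there are arrangements with both of the following properties.*

*(i) Every set $S$ of at most $q_0$ groups satisfies $\sum_\gamma(|S\cap\gamma|-1)^+\le2|S|$, where $\gamma$ ranges over the gadgets of all the trees.*

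*(ii) At most $2s^2k^2$ pairs of groups share a gadget in more than one tree.*

*Proof.* For each tree and each type, assign the groups to the gadgets by an independent uniform bijection.

Fix $S$ of size $t$ and reveal its $st$ assignments one at a time. Each lands in an already used gadget with probability at most $t/(M-t)\le2t/M$. The sum in (i) counts these events. So it exceeds $2t$ with probability at most

$$\binom{st}{2t}(2t/M)^{2t}\le(est/M)^{2t}.$$

There are at most $(kM)^t$ such sets. Hence (i) fails with probability at most $\sum_{t\ge1}(ke^2s^2q_0^2/M)^t<1/4$.

The expected number of pairs in (ii) is at most $s^2k^2/2$. So (ii) fails with probability at most $1/4$. □

Let $\mathbf P_i$ be the following distribution on targets. Independently for each $i$-gadget, its groups are tied with probability $\rho$, and are independent otherwise. Under $\mathbf P_0$, all groups are active independently with probability $\eta$.

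### B. Hiding the best hierarchy

*Proof of (b).* For the first bound take $\rho=\rho_0$. For the second take $\rho=2D\epsilon/(e_{\rm ind}-e_{\rm tied})$. If $\epsilon_0$ is small enough, then in both cases

$$\rho\le\rho_0\qquad\text{and}\qquad e_{\rm ind}-c\,e_\rho\ge2D\epsilon.\tag{6}$$

Suppose that the algorithm makes at most $q$ queries. We may assume that $q\le q_0=\lceil s/\epsilon^2\rceil$. Let $M$ be a large constant times $s^4/\epsilon^4$, and use the arrangements of Lemma 17.

*The algorithm must find $i$.* Under $\mathbf P_i$, the expected optimal cost of $T_i$ is $Me_\rho$. By property (ii), that of every other tree is $Me_{\rm ind}\pm O(s^2)$. The state of one $i$-gadget affects at most $k$ gadgets of any tree. By the bounded differences inequality, with probability at least $0.99$ all $s$ costs are within $D\epsilon M/(4c)$ of $Me_\rho$ or $Me_{\rm ind}$, respectively.

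By (6) and $|P|\le DM$, the index $i$ is then the only valid answer. Hence

$$\mathbf P_i[\text{output}=i]\ge0.65\quad\text{for every }i.\tag{7}$$

*Few queries cannot find $i$.* A query inside a group reveals whether the group is active, and every other query has a known answer. We may therefore assume that the algorithm probes distinct groups.

Call a probe *$i$-relevant* if another group of the same $i$-gadget was probed earlier. Let $n_i$ count these probes. Property (i) gives $\sum_in_i\le2q$ on every run.

If a probe is not $i$-relevant, its answer is Bernoulli$(\eta)$ given the past, under both $\mathbf P_0$ and $\mathbf P_i$. For an $i$-relevant probe, let $t$ be the posterior probability under $\mathbf P_i$ that its gadget is tied. Then

$$\frac t{1-t}\le\frac{\rho}{(1-\rho_0)\eta^k}.$$

Under $\mathbf P_i$ the answer is Bernoulli$(\eta')$, where $\eta'=(1-t)\eta+tb$ for some $b\in\{0,1\}$. The Kullback–Leibler divergence from Bernoulli$(\eta)$ to this law is at most

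$$\frac{(\eta-\eta')^2}{\eta'(1-\eta')}\le\frac{t^2}{(1-t)^2\eta(1-\eta)}=O(\rho^2).$$

By the chain rule, the divergence of the transcript under $\mathbf P_0$ from that under $\mathbf P_i$ is $O(\rho^2\,\mathbf E_0n_i)$. Pinsker's inequality and concavity of the square root give

$$\frac1s\sum_i\mathbf P_i[\text{output}=i]\le\frac1s+O\Big(\sqrt{\rho^2q/s}\Big).$$

Together with (7) and $s\ge2$, this yields $q=\Omega(s/\rho^2)$. Both bounds follow. □

*Proof of (c).* Take $s=2$, $\rho=1$ and $M\to\infty$, so that $n=\Theta(M)$. As above, the algorithm must distinguish $\mathbf P_1$ from $\mathbf P_2$. Suppose that it receives $q$ pairs.

Under $\mathbf P_i$, condition on the number of active $i$-gadgets. This number has the same law for both $i$, and is at least $\eta M/2$ with probability $1-o(1)$.

A positive sample is either a uniform padding pair, or a uniform pair from the type-$j$ group of a uniform active $i$-gadget. The probabilities of these cases do not depend on $i$. Except with probability $O(q^2/M)$, the sampled gadgets are distinct. They then form a uniform sequence of distinct $i$-gadgets. So the sampled groups are within total variation distance $O(q^2/M)$ of independent uniform groups of their types.

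A negative sample is a uniform pair outside $K$, except with probability $O(1/M)$. Thus the two sample distributions are within distance $O(q^2/M)+o(1)$, and $q=\Omega(\sqrt n)$. □

## VII. Conclusion

A hierarchy for de-duplication can be selected with a number of same-cluster queries that does not depend on the size of the dataset, even though its prunings can have linear VC-dimension. One sample of logarithmic size scores all the trees to within the factor $c(w)$, which is $\sqrt2$ for the unweighted loss. Any better factor requires a number of queries proportional to the number of trees. At factor 1, our bounds match in $s$ and $\epsilon$ up to $\log^4(1/\epsilon)$.

The results are theoretical. We have not optimized the dependence on $w$ or the constant in front of $\alpha$, and we have not evaluated the algorithms experimentally.

## Appendix

### A. The critical factor

Let $x_1$ be the largest entry of $x$, and let $S=\sum_jx_j^2\le x_1$. The numerator in (2) is at most $w(1-x_1^2)+(1-x_1)^2$, and the denominator is at least $w(1-x_1)$. Hence $c(w)\le2+1/w$.

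For $x=(1-t,t)$ with $t$ small, the ratio is

$$\frac{w(2t-t^2)+t^2}{w(2t-2t^2)}>1.$$

So $c(w)>1$.

Now let $w\ge1/3$, so that $\sqrt\kappa\ge1/2$. The minimum in (2) equals $x_j^2$ exactly when $x_j\le\sqrt\kappa$.

If $x_1\le\sqrt\kappa$, the ratio is $S/(w(1-S))$. This increases with $S$, and $S$ is largest at $(\sqrt\kappa,1-\sqrt\kappa)$.

If $x_1\ge\sqrt\kappa$, combining all other entries into one does not decrease the numerator or increase the denominator. The ratio then equals

$$\frac{w(1-x_1^2)+(1-x_1)^2}{2wx_1(1-x_1)}=\frac{1+w}{2wx_1}+\frac{w-1}{2w},$$

which is largest at $x_1=\sqrt\kappa$. Substituting this value gives the formula in Section III.

### B. Proofs of lemmas

**Proof of Lemma 9.**

*Mean and cost.* The record $x$ is chosen with probability $k_x/(2|K\cap P|)$, where $k_x=|B_x|-1$. Put $f(B)=G_B/|B|$, and let $C^*(x)$ be the entity of $x$. Then

$$\mathbf E\varphi_T=\frac{\sum_xf(B_x)}{|K\cap P|},\qquad\sum_{B\in C^*}G_B=\sum_xf(C^*(x)).$$

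Adding one record to $B$ raises $G_B$ by an amount in $[0,|B|]$. Since $G_B\le N(B)$, this changes $f$ by at most 1. Also,

$$\sum_x|C^*(x)\setminus B_x|=2|P\setminus K|\le2\alpha|P|.$$

So the two sums over $x$ differ by at most $2\alpha|P|$. Replacing the denominator $|K\cap P|$ by $|P|$ changes $\mathbf E\varphi_T\in[0,1]$ by at most $\alpha$. This gives the bound $3\alpha$.

Given $x$, the expected number of queries is $m|\Gamma(x)|/k_x$. Its average over $x$ is at most $m|K|/|K\cap P|\le m/\beta$.

*Error.* Fix $x$, and write $B=B_x$, $k=k_x$ and $b(v)=|B\cap v|$. Let $\nu$ be the uniform distribution on $B\setminus\{x\}$, and let $\hat\nu$ be the empirical distribution of the $m$ positive draws. Put

$$\hat k=m|\Gamma(x)|/\tau,\qquad D=\max_v|\hat\nu(v)-\nu(v)|,\qquad\eta=|\hat k/k-1|+D .$$

Then $|\hat b(v)-b(v)|=|\hat k\hat\nu(v)-k\nu(v)|\le\eta|B|$ for every node $v$.

Suppose that $\eta\le1$. If $b(v)=0$, then $\hat b(v)=0$. Otherwise,

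$$|\hat N(v)-N(B\cap v)|=\tfrac12|\hat b(v)-b(v)|\,\big(\hat b(v)+b(v)-1\big)\le\tfrac12\eta|B|\big(\hat b(v)+b(v)\big).$$

Over any disjoint family, these errors sum to at most $\frac32\eta|B|^2\le6\eta N(B)$. This bounds both $|\hat G-G_B|$ and $|\hat N(X)-N(B)|$. By Lemma 18, the output has error at most $12\eta$. The error never exceeds 1, so it is at most $12\min(1,\eta)$ in all cases.

The variable $\tau$ is a sum of $m$ independent geometric variables. Hence $z=k/\hat k$ has mean 1 and variance at most $1/m$. Moreover, $\min(1,|1/z-1|)\le2|z-1|$. Nodes are intervals in the left-to-right order of the leaves, so Theorem 20 gives $\mathbf ED^2\le4/m$. Therefore $\mathbf E\min(1,\eta)^2\le16/m$. □

**Proof of Lemma 11.**

The query bound is immediate. Fix $u\in H(e)$ and put $\theta=N(u)/m$. Each pair inside $u$ is sampled an independent $\mathrm{Poisson}(1/\theta)$ number of times. So the weighted count of any set of positive pairs is unbiased, and its variance is $\theta$ times its mean. Counts of disjoint sets are independent. Hats will denote quantities computed from the sample.

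Let $p_0(v)$ count the positive pairs whose lowest common ancestor is $v$. Put $\ell(v)=p(v)-G(v)$. By (1),

$$\ell(v)=\min\Big\{\kappa N(v),\ p_0(v)+\sum_{v'\text{ child of }v}\ell(v')\Big\},\tag{8}$$

$$\sigma(u)=\sum_{v\text{ on the spine}}p_0(v)+\sum_{h\text{ subhead}}\ell(h)-\ell(u).\tag{9}$$

The same identities hold with hats.

*Variance.* The property $\mathrm{Var}\,Y\le\theta\,\mathbf EY$ is preserved by independent sums. By Lemma 19 it is also preserved by capping. Induction on (8) therefore gives

$$\mathrm{Var}\,\hat\ell(v)\le\theta\,\mathbf E\hat\ell(v)\le\theta N(v).\tag{10}$$

*Bias along one spine.* Let $\Delta(v)=\ell(v)-\mathbf E\hat\ell(v)$. Induction with Jensen's inequality gives $0\le\Delta(v)\le N(v)$. We claim that every head $h\subseteq u$ satisfies

$$\Delta(h)\le\sum_{h'\text{ subhead of }h}\Delta(h')+2|h|\sqrt\theta.\tag{11}$$

This is trivial for a singleton. Otherwise, let $v_1\supset\dots\supset v_k$ be the spine of $h$. Let $Y_i$ be $\hat p_0(v_i)$ plus the sum of $\hat\ell$ over the children of $v_i$ that are not on the spine. The $Y_i$ are independent and nonnegative, and $\mathrm{Var}\,Y_i\le\theta\,\mathbf EY_i$.

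Unrolling (8) gives $\hat\ell(h)=\Psi(Y)$, where

$$\Psi(y)=\min_{0\le j\le k}\big(y_1+\dots+y_j+\kappa N(v_{j+1})\big),\qquad N(v_{k+1}):=0 .$$

The same formula gives $\ell(h)$ from the true counts. Since $\Psi$ is 1-Lipschitz in the $\ell_1$ norm,

$$\ell(h)-\Psi(\mathbf EY)\le\sum_{h'}\Delta(h').$$

Put $a=\kappa N(h)$ and $s_j=\sum_{i\le j}\mathbf EY_i$. Choose deterministic $t_i\in[0,1]$ such that $\sum_{i\le j}t_i\mathbf EY_i=\min(s_j,a)$ for all $j$. The term $j=0$ shows that $\Psi\le a$. Hence, for every $j$,

$$\Psi(\mathbf EY)\le\min(s_j,a)+\kappa N(v_{j+1}).$$

Apply this to the index that attains $\Psi(Y)$, and use $Y_i\ge t_iY_i$. We get

$$\Psi(\mathbf EY)-\Psi(Y)\le\max_j\Big|\sum_{i\le j}t_i(Y_i-\mathbf EY_i)\Big|.$$

These partial sums form a martingale whose final variance is at most $\theta\sum_it_i\mathbf EY_i\le\theta a$. By Doob's $L^2$ inequality, the right side has expectation at most $2\sqrt{\theta a}\le2|h|\sqrt\theta$. This proves (11).

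*Total error.* Iterate (11) for $j$ generations, starting either from $u$ or from its subheads. The sizes in each generation sum to at most $|u|\le2\sqrt{N(u)}$, and (4) bounds the remainder. So both $\Delta(u)$ and the sum of $\Delta$ over the subheads are at most

$$2j|u|\sqrt\theta+2^{-j}N(u)\le N(u)\big(4j/\sqrt m+2^{-j}\big).$$

Take $j=\lceil\log m\rceil$. By (10), each of the three terms of $\hat\sigma(u)$ in (9) has variance at most $\theta N(u)=N(u)^2/m$. The same variance bound holds for the unbiased estimate of $\bar p(u)$.

Thus the estimates of $\sigma(u)$ and $\bar p(u)$ have root mean squared error $O(N(u)\log(2m)/\sqrt m)$. The denominator in (5) is at least $\kappa N(u)/8$. Applying Lemma 18 and summing over at most $r$ heads completes the proof. □

**Proof of Lemma 12.**

Let $J$ be the least positive integer with $A(J+1)^t2^{-J}\le\epsilon^2/4$. Then $J=O(\log(1/\epsilon))$ and $2^J=O(\epsilon^{-2}J^t)$. Define

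$$Y_0=\mathrm{Est}(\xi,1),\qquad Y_j=\mathrm{Est}(\xi,2^j)-\mathrm{Est}(\xi,2^{j-1})\quad(1\le j\le J),$$

where both calls in $Y_j$ use the same $\xi$. The sum $\sum_j\mathbf EY_j$ telescopes, and is within $\epsilon/2$ of $\mathbf E\phi$. Also $\mathrm{Var}\,Y_j\le W2^{-j}$, where $W=6A(J+1)^t+R^2$.

Average $\lceil16W(J+1)2^{-j}/\epsilon^2\rceil$ independent copies of each $Y_j$, and add the averages. The result has variance at most $\epsilon^2/16$. By Chebyshev's inequality, it is within $\epsilon$ of $\mathbf E\phi$ with probability at least $3/4$.

The parameters of the calls sum to $O(WJ^2/\epsilon^2+2^J)=O(\epsilon^{-2}J^{t+2})$. Taking the median of $O(\log(1/\delta))$ repetitions gives the lemma. □

### C. Technical lemmas and theorems

**Lemma 18.** *Let $b,\hat b>0$ and $0\le a\le Rb$. Let $\hat z$ be $\hat a/\hat b$ clipped to $[0,R]$. Then*

$$|\hat z-a/b|\le\big(|\hat a-a|+R|\hat b-b|\big)/b .$$

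*Proof.* We have $\hat zb-a=\hat z(b-\hat b)+(\hat z\hat b-a)$. If $\hat z>a/b$, then $\hat z\hat b\le\hat a$. If $\hat z<a/b$, then $\hat z\hat b\ge\hat a$. Either case gives the bound. □

**Lemma 19.** *Let $Y\ge0$ satisfy $\mathrm{Var}\,Y\le\theta\,\mathbf EY$, and let $Z=\min(a,Y)$ for a constant $a\ge0$. Then $\mathrm{Var}\,Z\le\theta\,\mathbf EZ$.*

*Proof.* We may assume that $\mathbf EZ>0$. Put $U=Y-Z$. Then $\mathrm{Cov}(Z,U)=(a-\mathbf EZ)\,\mathbf EU\ge0$ and $\mathrm{Var}\,Z\le(a-\mathbf EZ)\,\mathbf EZ$. Therefore

$$\mathrm{Var}\,Y\ge\mathrm{Var}\,Z+\mathrm{Cov}(Z,U)\ge\mathrm{Var}\,Z\cdot\frac{\mathbf EY}{\mathbf EZ}.\qquad□$$

**Theorem 20** (Uniform convergence [16], [17])**.** *Consider $m$ independent samples from a distribution.*

*(i) On the real line, the empirical distribution function satisfies $\mathbf P[\sup|\hat F-F|>t]\le2e^{-2mt^2}$. In particular, $\mathbf E\sup|\hat F-F|^2\le1/m$.*

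*(ii) For a class of $\{0,1\}$-valued functions of VC-dimension at most $d$, where $d\ge1$, the largest difference between an empirical mean and the true mean has expectation $O(\sqrt{d/m})$.*
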